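# Tractable Sparse Structured Operators via Partition Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial maximization can be made differentiable by regularizing a distribution over all of its feasible solutions. This global smoothing is considered intractable beyond Shannon's entropy, which gives every solution positive probability. Sparse dynamic programming layers therefore smooth the steps of a recursion, and their output depends on the recursion chosen. In this paper, we show that sparse global smoothing can be tractable, and we characterize when it is. For regular separable regularizers, and assuming the Exponential Time Hypothesis for one direction, the global operator can be computed to $b$ bits in polynomial time if and only if its Lipschitz constant is polynomially bounded. The Gini and Tsallis entropies fail this test, and their operators are #P-hard even for Top-$k$. An explicit *log-log entropy* passes it. It gives every problem with a tractable partition function an infinitely differentiable, equivariant layer that puts mass only on near-optimal solutions and can be sampled exactly. On a feasible set $\mathcal Y$, its forward and backward passes use $\tilde O(b+\log|\mathcal Y|)$ parallel calls to the Shannon layer.

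## 1 Introduction

Differentiable layers for Knapsack, Top-$k$, alignment or parsing replace a best solution by the mean of a distribution over solutions. Ideally, this distribution would vary smoothly with the scores, give poor solutions probability zero, and treat solutions of equal score equally. It should also be possible to average over it and sample from it efficiently.

Vivier-Ardisson et al. (2026) exposed a conflict among these goals. They smooth each maximum in the Knapsack and Top-$k$ recursions with a separable regularizer. They prove that permutation equivariance forces Shannon's entropy, while sparsity requires a bounded derivative, which Shannon's entropy lacks.

Regularizing the *global* maximum over all solutions removes this conflict, since no recursion enters the definition. However, the resulting problem has exponentially many variables. Mensch and Blondel (2018) set it aside as intractable in general, and proved that the smoothed recursion solves it only in the Shannon case. This leaves open whether another algorithm solves it for some sparse regularizer.

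We answer this question by combining Shannon layers at several temperatures, with signed coefficients that cancel the contribution of poor solutions. Our contributions are as follows.

- In Section 4.1, we characterize the tractable sparse regularizers (Theorem 1). They are exactly those whose operators have a polynomial Lipschitz constant.
- In Section 4.2, we give an explicit regularizer whose layer is sparse, smooth and equivariant (Theorem 2). No sparse regularizer admits a substantially shorter expansion into Shannon layers (Proposition 1).
- In Section 5, we derive forward passes, vector-Jacobian products (VJPs) and exact sampling. The algorithms use an existing Shannon layer as a black box.

## 2 Background and Related Work

**Global smoothing.** Let $\mathcal Y\subseteq\{0,1\}^n$ be nonempty, with $n\ge2$. For $\theta\in\mathbb R^n$, write $s_y=\langle\theta,y\rangle$ and $s^*=\max_y s_y$. A continuous, strictly convex function $\omega:[0,1]\to\mathbb R$ defines
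$$F_\omega(\theta)=\max_{\pi\in\triangle^{\mathcal Y}}\sum_{y\in\mathcal Y}\big(\pi_ys_y-\omega(\pi_y)\big),\qquad y_\omega(\theta)=\nabla F_\omega(\theta)=\sum_y\pi_y\,y,$$
where the last sum uses the unique maximizer $\pi$. This is the quantity $\mathrm{LP}_\Omega$ of Mensch and Blondel (2018), and $\pi$ belongs to a deformed exponential family (Naudts, 2011). Quadratic $\omega$ gives structured sparsemax (Blondel et al., 2020). Knapsack corresponds to $\mathcal Y=\{y:\langle w,y\rangle\le C\}$, and Top-$k$ to $\mathcal Y=\{y:\sum_iy_i=k\}$.

**Shannon calls.** Inputs are rational, and "to $b$ bits" means with error at most $2^{-b}$ in each coordinate. A *Shannon call* at $\theta$ returns $\log\sum_ye^{s_y}$, its gradient and one Hessian-vector product, to a requested precision. A family of feasible sets is *Shannon-tractable* if calls take polynomial time. This includes sum-product dynamic programs for sequences, alignments and parse trees. For Knapsack, a call takes $O(nC)$ arithmetic operations (Vivier-Ardisson et al., 2026), and we count $C$ as part of the input size.

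**Other sparse layers.** SparseMAP (Niculae et al., 2018) and the Top-$k$ operators of Sander et al. (2023) regularize the mean vector, which does not single out a distribution. Perturbed optimizers (Berthet et al., 2020) define a distribution whose mean is estimated by Monte Carlo. Closest to our work, Pillutla et al. (2018) and Correia et al. (2020) restrict structured sparsemax to a list of best solutions. This is exact only when the support fits in the list, and the support can be exponentially large. To our knowledge, no algorithm polynomial in $n$ and $b$ was known for any sparse $\omega$.

**Approximation methods.** Li and Deshpande (2011) approximate utilities by short exponential sums in stochastic combinatorial optimization. Reducing an additive functional to power sums is standard in entropy estimation (Wu and Yang, 2016). Kawamura et al. (2015) relate Gevrey smoothness to the bit complexity of numerical operators. Our algorithm draws on these three ideas. Approximate counting (Li and Shi, 2014; Chen et al., 2026) handles related threshold sums, in time polynomial in $2^b$ rather than in $b$.

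## 3 Sparse Regularizers as Links

**Threshold form.** Following the criterion of Vivier-Ardisson et al. (2026, Proposition 2), we call $\omega$ *sparse* if it is differentiable and $\omega'$ has finite limits at $0$ and $1$. Adding an affine function to $\omega$ does not change $\pi$, and multiplying $\omega$ by $\gamma>0$ amounts to replacing $\theta$ by $\theta/\gamma$. We therefore normalize $\omega(0)=\omega'(0)=0$ and $\omega'(1)=1$.

The *link* $g:(-\infty,1]\to[0,1]$ equals $0$ on $(-\infty,0]$ and is the inverse of $\omega'$ on $[0,1]$. Let $G(t)=\int_0^tg$. The optimality conditions give
$$\pi_y=g(s_y-\tau),\qquad F_\omega(\theta)=\tau+\sum_yG(s_y-\tau),\tag{1}$$
where the *threshold* $\tau\in[s^*-1,s^*)$ is the unique solution of $\sum_yg(s_y-\tau)=1$.

**Definition 1 (Regular regularizers).** A sparse $\omega$ is *regular* if the following hold for some integer $A\ge2$.

- **(R1)** Given a rational $t$, the value $g(t)$ can be computed to $b$ bits in polynomial time.
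- **(R2)** For each $t\in(0,1]$, $g$ extends holomorphically to the disc $|z-t|<t^A/A$, with $|g|\le A$ there.
- **(R3)** $t\,g'(t)\ge g(t)/A$ on $(0,1]$.
- **(R4)** The *flatness exponent* $\displaystyle\rho=\lim_{t\to0^+}\frac{\log\log(1/g(t))}{\log(1/t)}$ exists in $[0,\infty]$.

These conditions allow a singularity at the threshold and exclude singularities elsewhere. The following examples are regular, for rational $\alpha>1$ and $a>0$.

| Entropy | $\omega'(q)$ | $g(t)$ for $t>0$ | $\rho$ |
|---|---|---|---|
| Gini | $q$ | $t$ | $0$ |
| $\alpha$-Tsallis | $q^{\alpha-1}$ | $t^{1/(\alpha-1)}$ | $0$ |
| Logarithmic | $(\log(e/q))^{-1/a}$ | $\exp(1-t^{-a})$ | $a$ |
| Log-log | $1/\log(e+\log(1/q))$ | $\exp(e-e^{1/t})$ | $\infty$ |

Throughout, $\omega$ is fixed and implied constants may depend on it.

## 4 Tractable Sparse Operators

### 4.1 Regularization choice

An *exponential sum with $K$ terms* is a function $\sum_{j=1}^Kc_je^{\lambda_jt}$ with $c_j,\lambda_j\in\mathbb C$.

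**Theorem 1 (Characterization of tractability).** *For a regular sparse regularizer, the following statements are equivalent.*

1. *Flatness: $\rho>0$. Equivalently, $\omega'(q)\ge(\log(1/q))^{-\kappa}$ for some $\kappa>0$ and all small $q$.*
2. *Stability: for every $\mathcal Y\subseteq\{0,1\}^n$, the operator $y_\omega$ is $n^{O(1)}$-Lipschitz.*
3. *Short expansions: for every $B$, the link is within $2^{-B}$ on $[-1,1]$ of an exponential sum with $\mathrm{poly}(B)$ terms.*

*If they hold, then on every Shannon-tractable family, $F_\omega$, $y_\omega$ and its VJPs can be computed to $b$ bits in time polynomial in $b$ and the input size. Moreover, $\pi$ can be sampled exactly in expected polynomial time.*

*If they fail, then under the Exponential Time Hypothesis (ETH), $y_\omega$ cannot be computed in such time, even for Top-$k$ or unit-weight Knapsack. For the Gini and Tsallis entropies, these two problems are #P-hard under Turing reductions.*

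The proof is assembled in Appendix A.8. Sparsity asks that $\omega'$ have a finite limit at $0$, and tractability asks that it approach this limit slowly. The two requirements are compatible, although the Gini and Tsallis entropies meet only the first. The hardness statement concerns global smoothing. The locally smoothed Gini and Tsallis operators are different functions and remain easy to compute.

### 4.2 The log-log entropy

The cost of our layer adapts to the min-entropy of the Gibbs distribution,
$$H=\log_2\sum_ye^{s_y-s^*}\in[0,\log_2|\mathcal Y|].$$

**Theorem 2 (A sparse, smooth and equivariant layer).** *Let $\omega'(q)=1/\log(e+\log(1/q))$. For every $\mathcal Y$, the following hold.*

1. *$F_\omega$ is convex and $C^\infty$, and $|F_\omega-s^*|\le1$. The Jacobian of $y_\omega$ has norm $O\big(n(H+2)\log^2(H+2)\big)$.*
2. *$\pi_y$ is a nondecreasing function of $s_y$ and vanishes when $s_y\le s^*-1$. Relabeling the coordinates of $\mathcal Y$ and $\theta$ relabels those of $y_\omega$.*
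3. *The value, the operator and a VJP with cotangent $\|z\|_1\le1$ can be computed to $b$ bits from*
$$K=O\big((b+H)\log^2(b+H+1)\big)$$
*Shannon calls at precision $O(K)$ bits. All but two calls can be made in parallel.*
4. *$\pi$ can be sampled exactly, in expected polynomial time given Shannon calls.*

At regularization strength $\gamma$, every sample is within $\gamma$ of optimal. The layer equals the hard maximizer as soon as the optimality gap reaches $\gamma$, whatever the value of $n$. Its Lipschitz bound is $\tilde O(n\log|\mathcal Y|/\gamma)$. Up to logarithmic factors, this is the usual bound for a Shannon layer tuned to the same worst-case bias.

No sparse regularizer has a much shorter expansion.

**Proposition 1 (Cost of sparsity).** *For every sparse regularizer, there is $c_0>0$ with the following property. An exponential sum that is within $c_0$ of $g$ on $[0,1]$, and within $2^{-B}$ of $g$ on $[-1,0]$, has at least $B/4-O(1)$ terms.*

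About $2^H$ solutions can share a single score below the threshold. Keeping their total error below $2^{-b}$ requires $B\ge b+H-O(1)$. Thus the count $K$ in Theorem 2 is optimal up to its squared logarithm, among methods that replace a sparse link by a fixed exponential sum.

## 5 Layer Integration

In this section, $\omega$ is regular and $\rho>0$.

### 5.1 Expanding the link

**Proposition 2 (Expansion into Shannon links).** *The link is $C^\infty$ on $(-\infty,1]$, and $\|g^{(r)}\|_\infty\le m(r)^r$ for all $r\ge1$, where $m(r)=\lceil cr^\sigma\rceil$ for some $c,\sigma\ge1$. For the log-log entropy, one can take $m(r)=\lceil256\,r\log^2(4r)\rceil$.*

*Given $B$, one can compute in time $\mathrm{poly}(B)$ an integer $K=\Theta(m(B))$ and rationals $a_1,\dots,a_K$ of magnitude $2^{O(K)}$ such that $P(t)=\sum_{j=1}^Ka_je^{j(t-1)}$ satisfies*
$$|G^{(i)}(t)-P^{(i)}(t)|\le2^{-B}e^{t-1}\qquad(t\le1,\ i=0,1,2).\tag{2}$$

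The coefficients do not depend on $\mathcal Y$ or $\theta$, so they can be tabulated in advance.

### 5.2 Deterministic forward passes and VJPs

For $\chi:\mathcal Y\to[-1,1]$ and $u\in[s^*-1,s^*]$, define
$$S_i[\chi](u)=\sum_yG^{(i)}(s_y-u)\chi(y),\qquad T_j[\chi]=\sum_ye^{j(s_y-s^*)}\chi(y).$$
Summing (2) over $\mathcal Y$ and using $e^{s_y-u-1}\le e^{s_y-s^*}$ gives
$$\Big|S_i[\chi](u)-\sum_{j=1}^Ka_j\,j^i\,e^{j(s^*-1-u)}\,T_j[\chi]\Big|\le2^{H-B}.\tag{3}$$
The quantities $T_j[\chi]$ do not depend on $u$. The search for the threshold therefore needs no further calls.

> **Algorithm 1: value, operator and VJP.**
>
> 1. Compute $s^*$ and estimate $H$. Choose an integer $B=b+2H+O(1)$ and load $a_1,\dots,a_K$.
> 2. For $j=1,\dots,K$ in parallel, make a Shannon call at $j\theta$. Form $T_j[\chi]$ for $\chi\in\{1,\ y_l,\ \langle y,z\rangle,\ y_l\langle y,z\rangle\}$ and $l\le n$.
> 3. Solve $S_1[1](\tau)=1$ by bisection, evaluating each $S_i$ through (3).
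> 4. Return the value $\tau+S_0[1]$, the operator $(S_1[y_l])_l$, and the VJP with coordinates
> $$S_2[y_l\langle y,z\rangle]-S_2[y_l]\,S_2[\langle y,z\rangle]/S_2[1].$$

**Proposition 3 (Accuracy).** *For $\|z\|_1\le1$, Algorithm 1 is accurate to $b$ bits when calls are made at precision $O(K)$ bits.*

For Knapsack, the calls take $O(nCK)$ arithmetic operations in total. The forward pass also supplies the gradient $y_\omega(\theta)-y$ of the associated Fenchel-Young loss (Blondel et al., 2020), so the operator can serve as an output layer.

### 5.3 Stochastic forward passes

The expansion (3) is approximate and has signed coefficients. Exact sampling is still possible, by increasing the precision only when a decision requires it.

**Proposition 4 (Exact sampling).** *On a Shannon-tractable family, one can draw $y$ with law exactly $\pi$ in expected polynomial time, using fair random bits.*

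## Conclusion and Limitations

Global smoothing is tractable well beyond Shannon's entropy. Among regular sparse regularizers, and under ETH, it is tractable exactly when the operator is polynomially stable. Every problem with a tractable partition function therefore has a layer that is sparse, smooth, equivariant and exactly samplable.

**Limitations and scalability.** The results are theoretical, and we report no experiments. Both the number of calls and their precision grow with $H$, so large instances need multiprecision arithmetic. Proposition 1 does not exclude faster methods for particular feasible sets. Our hardness results concern time polynomial in $b$, and do not exclude time polynomial in $2^b$.

## A Proofs

**Consequences of regularity.** Cauchy's inequality and (R2) give
$$|g^{(r)}(t)|\le A\,r!\,(A/t^A)^r\qquad(0<t\le1).\tag{4}$$
Integrating (R3) gives
$$g(t)\le t^{1/A}\quad(0\le t\le1),\qquad g(t+\Delta)\ge e^{\Delta/A}g(t)\quad(\Delta\ge0,\ t+\Delta\le1).\tag{5}$$
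With $\nu=1/(2A^2)$, we also have
$$g(t+\Delta)-g(t)=O(\Delta^\nu).\tag{6}$$
For $\Delta\le1$, this follows from (5) if $t\le\Delta^{1/(2A)}$, and from (4) with $r=1$ otherwise. Finally, by the definition of $H$, at most $e2^H$ solutions have $s_y>s^*-1$.

### A.1 Proof of Proposition 2 (Expansion into Shannon links)

**Derivative bounds.** We use the two-constants theorem (Ransford, 1995) in the following form. There is an absolute $\kappa\in(0,1)$ such that a holomorphic function on the unit disc, bounded by $A\ge1$ everywhere and by $\varepsilon\le1$ on $(-1,0]$, is bounded by $A\varepsilon^\kappa$ on $|z|\le1/2$.

Apply it to the disc in (R2). Since $g$ is nondecreasing, we can take $\varepsilon=g(t)$. Since $\rho>0$, we have $g(t)=O(\exp(-t^{-a}))$ for some $a>0$. Cauchy's inequality on the disc of half the radius gives
$$|g^{(r)}(t)|\le O(1)\,r!\,(2A)^r\,t^{-Ar}\exp(-\kappa t^{-a}).$$
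Every derivative tends to $0$ as $t\to0^+$, so $g$ is $C^\infty$. The last two factors have product at most $(Ar/(a\kappa))^{Ar/a}$. This proves the bound with $\sigma=1+A/a$.

For the log-log link, $|z-t|\le t^2/4$ implies $|1/z-1/t|\le1/3$, and hence $\operatorname{Re}e^{1/z}\ge e^{1/t}/2$. This verifies (R2) with $A=4$. With $v=1/t$, it also gives
$$|g^{(r)}(t)|\le r!\,4^r\,v^{2r}\exp(e-e^v/2).$$
If $v\ge2\log(4r)$, then $e^v/2\ge2re^{v/2}\ge2r\log v$. Therefore $v^{2r}\exp(-e^v/2)\le(2\log 4r)^{2r}$ for all $v\ge1$. Since $e^e<16$, the stated $m$ is valid.

**Polynomial approximation.** Put $\psi(v)=g'(1+v)$ and $\varphi(x)=\psi(\log x)/x$, with $\varphi(0)=0$. The function $\varphi$ is smooth on $[0,1]$ and vanishes on $[0,1/e]$. By induction,
$$\varphi^{(r)}(x)=x^{-r-1}\big[(\partial-1)\cdots(\partial-r)\psi\big](\log x).$$
Let $M=m(r+1)\ge r$. Then $\|\psi^{(i)}\|_\infty\le M^{i+1}$ for $i\le r$, so $\|\varphi^{(r)}\|_\infty\le eM(2eM)^r$.

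By Jackson's theorem (Cheney, 1966), for $d\ge2r$, some polynomial of degree $d$ approximates $\varphi$ on $[0,1]$ within $(\pi/(2d))^r\|\varphi^{(r)}\|_\infty$. For $d=20M$, this error is at most $eM2^{-r}$. Interpolation at Chebyshev nodes loses only a factor $O(\log d)$. Taking $r$ to be a large constant multiple of $B$, and $K=d+1$, we obtain
$$\Big|\varphi(x)-\sum_{j=1}^Kc_jx^{j-1}\Big|\le2^{-B-1}\qquad(0\le x\le1).$$

The interpolant is bounded by $O(1)$ on $[0,1]$, so $|c_j|\le2^{O(K)}$. Values of $g'$ can be computed from (R1) by difference quotients, because $g''$ is bounded. We can therefore compute each $c_j$ within $2^{-B-1}/K$ in polynomial time.

Set $a_j=c_j/j^2$ for these rounded coefficients. Multiplying the approximation by $x=e^{t-1}$ proves (2) for $i=2$. Integrating twice from $-\infty$ proves it for $i=1$ and $i=0$. ∎

### A.2 Smoothness and the Jacobian

**Lemma 1.** *Suppose $\rho>0$. Let $d_y=g'(s_y-\tau)$ and $D=\sum_yd_y$. Then $F_\omega$ is $C^\infty$ and*
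$$\nabla y_\omega=\sum_yd_y\,yy^\top-\frac1D\Big(\sum_yd_y\,y\Big)\Big(\sum_yd_y\,y\Big)^{\!\top}.\tag{7}$$
*This matrix has norm at most $nD$, and $1/A\le D\le8e\,n\,m(n)$. For the log-log entropy, $D=O((H+2)\log^2(H+2))$.*

*Proof.* Condition (R3) gives $D\ge1/A$. By (R2) and (R3), $g$ extends to a smooth increasing function slightly beyond $1$. The implicit function theorem gives a smooth local solution of $\sum_yg(s_y-\tau)=1$. All terms of this sum are nonnegative, so no argument exceeds $1$, and this solution is the threshold. Its gradient is $\sum_yd_yy/D$. Differentiating (1) gives (7). The matrix is positive semidefinite and at most $\sum_yd_yyy^\top$, so its norm is at most $nD$.

Let $h=n/(2e\,m(n))$. On $[t-h,t]$, the Taylor polynomial of $g$ at $t$ of degree $n-1$ has error at most $(h\,m(n))^n/n!\le2^{-n}$. It is thus bounded there by $g(t)+2^{-n}$. Markov's inequality (Cheney, 1966) bounds its derivative by $2n^2/h$ times this quantity, so
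$$g'(t)\le4e\,n\,m(n)\,(g(t)+2^{-n}).$$
Summing over at most $2^n$ solutions bounds $D$.

For the log-log entropy, $d_y=\pi_yL_y\log^2L_y$ on the support, where $L_y=e+\log(1/\pi_y)$. The support has size $N\le e2^H$. Terms with $\pi_y\ge N^{-2}$ have $L_y=O(H+2)$. Each other term is $O(\sqrt{\pi_y})=O(1/N)$. ∎

### A.3 Proof of Proposition 3 (Accuracy)

Let $Q$ be a common denominator of the coordinates of $\theta$, and let $\beta=4nQ$. The value $\beta^{-1}\log\sum_ye^{\beta s_y}$ is within $1/(4Q)$ of $s^*\in\mathbb Z/Q$. One call therefore determines $s^*$, and a second determines $H$ within $1$.

The call at $j\theta$ gives a partition function, a mean and a covariance-vector product. These determine the listed $T_j[\chi]$. We have $|T_j[\chi]|\le2^H\le2^B$, and the multipliers in (3) are $2^{O(K)}$. Precision $O(K)$ thus suffices to evaluate every $S_i[\chi](u)$ within $\varepsilon=2^{H-B+1}$.

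At most $e2^H$ solutions contribute to $S_i[\chi]$ on $[s^*-1,s^*]$, so this function is $O(2^H)$-Lipschitz. Stop the bisection when the estimate of $S_1[1](u)$ is within $2\varepsilon$ of $1$. Before that, the estimate lies on the correct side of $1$. By the Lipschitz bound, the search stops after $O(B)$ steps.

At the final point $u$ we have $|S_1[1](u)-1|\le3\varepsilon$, and (5) gives
$$|u-\tau|\le A\,|\log S_1[1](u)|=O(\varepsilon).$$
All the sums $S_i[\chi](\tau)$ are therefore known within $O(2^{2H-B})$.

The formulas in step 4 follow from (1), (7) and the symmetry of the Jacobian. They amplify errors by only a constant factor, since $|S_2[\chi]|\le S_2[1]$ and $S_2[1](\tau)\ge1/A$. The choice $B=b+2H+O(1)$, with a large enough constant, completes the proof. ∎

### A.4 Proof of Proposition 4 (Exact sampling)

Let $\chi$ be the indicator that certain coordinates take prescribed values. To obtain $T_j[\chi]$, add $M$ to the coordinates of $j\theta$ prescribed to be $1$, and subtract $M$ from those prescribed to be $0$. Up to a known common factor, this preserves the weights of the selected solutions and multiplies all others by at most $e^{-M}$. Taking $M=O(K)$, the proof in A.3 computes the probability $S_1[\chi](\tau)$ to $p$ bits in polynomial time. For Knapsack, one can instead read $T_j[\chi]$ from the table of the $j$-th call, fixing coordinates from $n$ down to $1$.

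Order $\mathcal Y$ lexicographically, and partition $[0,1)$ into consecutive intervals of lengths $\pi_y$. We return the solution whose interval contains a uniform random variable $U$. It is found one coordinate at a time, through $n$ comparisons of $U$ with interval endpoints. Each endpoint used is a sum of at most $n$ probabilities of the preceding form.

Reveal $p$ bits of $U$ and compute these probabilities to $p$ bits. Accept a comparison only if the error bounds certify it. If one is not certified, double $p$ and restart with the same $U$. Any output is then the correct solution for $U$.

A round can fail only if $U$ lies within $O(n2^{-p})$ of an endpoint. There are at most $e2^H+1$ distinct endpoints, so failure has probability $O(n2^{H-p})$. Start from $p=H+\log_2n+O(1)$. The cost of a round is polynomial in $p$, while its failure probability decays exponentially in $p$. The procedure therefore ends almost surely, in expected polynomial time. ∎

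### A.5 Proof of Proposition 1 (Cost of sparsity)

The argument is in the spirit of Turán's inequalities for exponential sums (Nazarov, 1993). Take $c_0=g(1/24)/2$. Let $p$ be an exponential sum as in the statement, with exponents $\lambda_1,\dots,\lambda_K$. We may assume that $B\ge24$ is an integer and $K\le B$. Put $p_i=p(i/B)$ and $\zeta_j=e^{\lambda_j/B}$, and define
$$Q(z)=\prod_{j=1}^K(1-\zeta_jz)=\sum_lq_lz^l,\qquad E(z)=\sum_{i=0}^{B-1}p_iz^i.$$

We have $\sum_lq_lp_{i-l}=0$ for every integer $i$. For $i<B$, the coefficient of $z^i$ in $QE$ is thus $-\sum_{l>i}q_lp_{i-l}$, of modulus at most $2^{-B}\|q\|_1$. The other coefficients have modulus at most $2\|q\|_1$. Hence $|QE|\le6\cdot2^{-B}\|q\|_1$ on the circle $|z|=1/2$.

By Jensen's formula, the mean of $\log|Q|$ on this circle is
$$\sum_j\log\max(1,|\zeta_j|/2)\ \ge\ \sum_j\log\frac{1+|\zeta_j|}{3}\ \ge\ \log\|q\|_1-K\log3.$$
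The mean of $\log|E/4|$ is therefore at most $\log(1.5\cdot3^K2^{-B})$.

The function $\log|E/4|$ is subharmonic and nonpositive on $|z|\le1/2$. The Poisson kernel of this disc is at least $1/3$ at points of modulus $1/4$. It follows that $|E|\le5(3^K2^{-B})^{1/3}$ on $|z|=1/4$. For $i=\lfloor B/12\rfloor\ge B/24$, Cauchy's inequality yields
$$c_0\le|p_i|\le5\cdot4^{B/12}(3^K2^{-B})^{1/3}=5\,(3^K2^{-B/2})^{1/3}.$$
Thus $K\ge B/(2\log_23)-O(1)\ge B/4-O(1)$. ∎

### A.6 Isolating one score

When $\rho=0$, a finite difference detects the solutions lying exactly at the threshold and suppresses all others.

**Lemma 2.** *Suppose $\rho=0$, and fix $\epsilon\in(0,1)$. For $n\ge1$ and $0<\delta\le1/4$, there is an integer $r=O_\epsilon(n+\delta^{-\epsilon})$ with the following property. Set*
$$h=\frac{(\delta/2)^A}{2Ar},\qquad\Lambda\varphi=\frac1{g(h)}\sum_{i=0}^r(-1)^i\binom ri\varphi(h-ih).$$
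*Then $g(h)\ge2^{-r}$, and for every integer $j\le1/(2\delta)$,*
$$\big|\Lambda[g(j\delta+\cdot)]-\mathbf 1_{j=0}\big|\le2^{-n-2}.$$
*For Gini and Tsallis, one can take $r=O(n+\log(1/\delta))$.*

*Proof.* All nodes $h-ih$ lie in $[-\delta/2,\delta/2]$. For $j<0$, every term vanishes. For $j=0$, only the term $i=0$ is nonzero, and the result is $1$.

For $j\ge1$, the arguments lie in $[\delta/2,1]$. The finite difference equals $h^rg^{(r)}(\xi)$ for some $\xi$ in this interval. By (4), its modulus is at most $A\big(hrA(2/\delta)^A\big)^r=A2^{-r}$. Both claims therefore hold provided that
$$r\ge n+2+\log_2A+\log_2(1/g(h)).$$
Since $\rho=0$, the last term is $O_\epsilon(h^{-\epsilon/(2A)})=O_\epsilon(\sqrt{r\delta^{-\epsilon}})$. A large constant multiple of $n+\delta^{-\epsilon}$ then suffices for $r$. For a power link, the last term is $O(\log r+\log(1/\delta))$, which gives the second bound. ∎

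### A.7 Hardness when $\rho=0$

Take integers $a_1,\dots,a_n$ and $W\ge1$ with $\sum_i|a_i|\le W$, and let $2\le k\le n$. Write $a(S)=\sum_{i\in S}a_i$ and $\ell=n+\log_2W$. Using an oracle for the Top-$k$ operator $y_\omega$, we count the $k$-subsets with $a(S)=0$. We may assume that $n$ is large.

**Parameters.** Let $x_0=2^{-A(n+2)-1}$, so that $g(2x_0)\le2^{-n-2}$ by (5). Let $\delta$ be the largest power of two such that
$$\eta:=\delta W\le\frac{(x_0/2)^A}{4A}.$$
Then $\log(1/\delta)=O(\ell)$. Define
$$\Phi(u)=\sum_{|S|=k}g(\delta a(S)-u),\qquad R(x)=\sum_{|S|=k-1}g(x+\delta a(S)),\qquad I=[x_0,1-\eta].$$
We have $\Phi(u)\le1/4$ for $|u|\le\delta$, and $R(x_0)\le1/4$. Also $R(1-\eta)\ge n\,g(1-2\eta)\ge1$.

**Step 1: $R$ is computable on $I$ without the oracle.** Interpolate $g$ at $d$ equally spaced nodes of $[x-\eta,x+\eta]\subseteq[x_0/2,1]$. By (4), the error is at most $A\big(2\eta A(2/x_0)^A\big)^d\le A2^{-d}$. Errors in the node values are amplified by at most $2^{O(d)}$, so (R1) supplies enough precision.

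The sum of the interpolant over subsets is a linear combination of the power sums $\sum_{|S|=k-1}a(S)^j$ with $j<d$. These are computed exactly by the pick-or-skip recursion and the binomial theorem. Taking $d=n+p+O(1)$ gives $R(x)$ to $p$ bits in polynomial time.

**Step 2: the oracle computes $\Phi(u)$ for rational $|u|\le\delta$.** For $x\in I$, query the operator on $n+1$ items at
$$\theta=(x+u,\ \delta a_1,\dots,\delta a_n).$$
Let $\tau_x$ be the threshold and $q_x$ the first output coordinate. By (1),
$$q_x=R(x+u-\tau_x)=1-\Phi(\tau_x).$$
Let $x^*\in I$ solve $R(x^*)=1-\Phi(u)\in[3/4,1]$. If $x>x^*$, the total mass at $u$ exceeds $1$, so $\tau_x>u$ and $q_x<R(x)$. If $x<x^*$, these inequalities are reversed.

Bisect on $x$, estimating $R(x)$ and $q_x$ within a small $\varepsilon$. At each step, use the first applicable case.

- If the estimate of $R(x)$ is below $5/8$, then $x<x^*$.
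- If the two estimates differ by more than $2\varepsilon$, their order determines the sign of $x-x^*$.
- Otherwise, $R(x)\ge1/2$ and $|R(x)-q_x|\le4\varepsilon$. By (5), $|\tau_x-u|\le A|\log(R(x)/q_x)|=O(\varepsilon)$. Return the estimate of $1-q_x$.

If the last case does not occur within $\lceil\log_2(1/\varepsilon)\rceil$ steps, then $|x-x^*|\le\varepsilon$, and we return the estimate of $1-R(x)$. By (6), either answer is within $O(2^n\varepsilon^\nu)$ of $\Phi(u)$. We thus obtain $\Phi(u)$ to $p$ bits with polynomially many queries of precision $O(n+p)$.

**Step 3: counting.** By Lemma 2,
$$\Lambda[t\mapsto\Phi(-t)]=\sum_{|S|=k}\Lambda[g(\delta a(S)+\cdot)]$$
is within $1/4$ of the desired count. The coefficients of $\Lambda$ have total modulus at most $4^r$. It is therefore enough to compute $g(h)$ and $r+1$ values of $\Phi$ to $O(r)$ bits, and to round the result. The reduction takes time $\mathrm{poly}(r,\ell)$.

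**Consequences.** Consider a Subset Sum instance with numbers $v_i$ and target $T$. Its solutions of size $k\ge2$ are the zero-sum $k$-subsets for $a_i=kv_i-T$, and smaller solutions are counted directly. For Gini and Tsallis, $r=O(\ell)$. We then have a polynomial-time Turing reduction from counting Subset Sum solutions, which is #P-complete.

For general $\rho=0$, a polynomial-time algorithm for the operator would solve Subset Sum in time $O_\epsilon(2^{c\epsilon\ell})$ for every $\epsilon>0$, with $c$ independent of $\epsilon$. The standard reduction from 3-SAT produces instances with $\ell$ linear in the number of variables and clauses. By the sparsification lemma (Impagliazzo et al., 2001), ETH rules out time $O(2^{\epsilon' N})$ for some $\epsilon'>0$ on formulas with $N$ variables and clauses in total. This is a contradiction.

Finally, add $1+\|\theta\|_\infty$ to every coordinate of $\theta$, and consider Knapsack with unit weights and $C=k$. Solutions with fewer than $k$ items score at most $s^*-1$, so they receive no mass. The scores of all $k$-subsets shift equally. The output is thus the Top-$k$ operator at $\theta$, and both hardness statements transfer. ∎

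### A.8 Proofs of Theorems 1 and 2

**Theorem 1.** The two forms of statement 1 are related by the substitution $q=g(t)$. Statement 1 implies statement 2 by Lemma 1, and statement 3 by Proposition 2.

*Statement 2 implies statement 1.* Consider Top-$k$ with $n=2k$, and let $N=\binom{2k-1}{k-1}\ge2^{k-1}$. At $\theta=0$, the first output coordinate is $1/2$. At $\theta=(t,0,\dots,0)$ with $t=\omega'(1/N)$, the threshold is $0$ and this coordinate is $1$. A Lipschitz bound $n^\kappa$ forces $t\ge1/(2n^\kappa)$. Hence $g(1/(2n^\kappa))\le2^{1-n/2}$ for all large even $n$, and (R4) gives $\rho\ge1/\kappa$.

*Statement 3 implies statement 1.* Suppose $\rho=0$. Apply Lemma 2 with $\delta=2^{-n}$, and set $B=2r+n+2$ and $M=2^{n-1}$. Let $p$ be an exponential sum with $K$ terms that is within $2^{-B}$ of $g$ on $[-1,1]$. The numbers $c_j=\Lambda[p(j\delta+\cdot)]$ satisfy
$$|c_j-\mathbf 1_{j=0}|\le2^{-n-2}+4^r2^{-B}=2^{-n-1}\qquad(|j|\le M).$$
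The $M\times M$ matrix $(c_{i-j})$ is therefore within $1/4$ of the identity in operator norm, and has rank $M$. Each term of $p$ contributes a matrix of rank at most one, so $K\ge2^{n-1}$. But $B=O_\epsilon(2^{\epsilon n})$ with $\epsilon$ arbitrarily small. Hence $K$ is not polynomially bounded in $B$.

The algorithmic claims are Propositions 2, 3 and 4, and the hardness claims are proved in A.7. ∎

**Theorem 2.** The function $F_\omega$ is a maximum of affine functions, so it is convex. Since $0\le\omega\le1$ and $\omega(0)=0$, we have $s^*-1\le F_\omega\le s^*$. The rest of item 1 is Lemma 1. Item 2 follows from (1) and $\tau\ge s^*-1$. Item 3 follows from Propositions 2 and 3 with $m(r)=\lceil256\,r\log^2(4r)\rceil$, and item 4 from Proposition 4. ∎
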